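# Finite sample confidence regions for all the peaks of a smooth random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence regions for the peaks of the mean or of Cohen's $d$ of a random field are usually derived from a central limit theorem for a fixed number of non-degenerate peaks. We construct a region that contains every critical point with probability at least $1-\alpha$ in finite samples. The signal is an arbitrary continuously differentiable function. The noise can be any continuously differentiable Gaussian field with unknown covariance, or can belong to a large non-Gaussian class. The same guarantee covers data-driven claims that a set contains a peak. Under moment conditions the region agrees to first order with the ellipsoids of the central limit theorem, taken at the exact joint quantile. We prove this, and the limit theorem itself, with polynomial error bounds that allow $\exp(N^c)$ peaks for $N$ observations.

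*Keywords: random fields, local maxima, Cohen's d, simultaneous inference, sign flipping.*

## 1 Introduction

In neuroimaging and astrophysics a noisy image is often summarised by a list of its peaks (Cheng and Schwartzman, 2017). To compare or pool such lists, one needs to know how far the peaks of the signal can be from the reported ones.

Davenport, Nichols and Schwartzman (2022), henceforth DNS, answered this question for large samples. Their Theorems 4.1 and 4.5 are joint central limit theorems (CLTs) for the peak locations of the sample mean and of Cohen's $d$. The peaks are non-degenerate and fixed in number, and each is sought in a given ball. The resulting ellipsoids undercover in their simulations. Their Monte Carlo correction applies to the mean under stationarity, and they leave open non-stationary noise, Cohen's $d$, and the identification of peaks in small samples.

Green and Taylor (2025) have since obtained second-order approximations and post-selection regions. They assume Gaussian noise with known covariance and constant variance, and let the curvature of the peaks diverge. Miyazaki (2026) covers all the global minimisers of a Fréchet function, including degenerate ones. These guarantees are also asymptotic.

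We construct one region $R_N$, for either the mean or Cohen's $d$, with three properties.

1. It covers all critical points simultaneously in finite samples, however many or degenerate they are. The procedure also certifies that particular sets contain a true local maximum (Theorem 4.1).
2. Its coverage tends to exactly $1-\alpha$, at a polynomial rate if the gradient grows at least like a power of the distance from the critical set (Theorem 4.2).
3. Near non-degenerate peaks it is asymptotically the CLT ellipsoid. This and the CLT hold simultaneously over as many as $\exp(N^c)$ peaks (Theorem 4.3).

Our starting point is to invert a test of zero gradient, as in Box and Hunter (1954). If the scores are jointly symmetric over the domain, sign flipping calibrates such tests exactly (Romano and Wolf, 2005; Arlot et al., 2010; Zinovev, 2026). Our scores for Cohen's $d$ need not be jointly symmetric, even for Gaussian data. We show that they are symmetric at each critical point separately, and that this suffices after an explicit correction (Proposition 3.1).

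Several tools are borrowed. Lindeberg replacement with a smoothed maximum follows Chatterjee (2005) and Chernozhukov et al. (2013), and Belloni et al. (2018) use such approximations for many estimating equations. A smoothed quantile, controlled by setting one observation to zero, also appears in *Optimal widths* (2027). We screen before calibrating as in Romano et al. (2014), using product statistics as in Waudby-Smith and Ramdas (2024). Inferring a peak from significant derivatives follows Chaudhuri and Marron (1999). For means, finite sample validity has been combined with Gaussian efficiency by Austern and Mackey (2022) and by Ramdas and Martinez-Taboada (2026).

Proofs that are not in the text are in the appendices.

## 2 Model Set-up and Assumptions

### 2.1 Notation

Let $S\subset\mathbb R^D$ be the closure of a nonempty bounded open set. We observe i.i.d. fields $Y_n=\mu+\sigma\epsilon_n$, $1\le n\le N$, where $\sigma>0$ and $\epsilon_n$ has mean zero and variance one. The functions $\mu,\sigma$ and the paths of $\epsilon_n$ are $C^1$ on a neighbourhood of $S$. Write $\hat\mu_N,\hat\sigma_N^2$ for the sample mean and unbiased sample variance, $d=\mu/\sigma$ and $d_N=\hat\mu_N/\hat\sigma_N$. The signal $\gamma$ is $\mu$ or $d$, with estimate $\hat\gamma_N=\hat\mu_N$ or $d_N$. Our target is
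$$\Theta=\{s\in S:\nabla\gamma(s)=0\}.$$

Gradients are column vectors, $\|\cdot\|_\infty$ is the supremum norm on $S$, and
$$\|y\|_\kappa=\|y\|_\infty+\sup_{s\ne s'}\frac{\|y(s)-y(s')\|}{\|s-s'\|^\kappa}.$$
We fix $\alpha\in(0,1)$, $r\in(2,3]$ and $\kappa\in(0,1]$.

The procedure uses a pilot size $n_0\ge1$, a block size $b\ge2$ and a number $\lambda\ge2$, with $m=\lfloor (N-n_0)/b\rfloor\ge1$. It also uses a cover of $S$ by $K$ nonempty compact subsets, called **cells**.

### 2.2 Unbiased Scores

Define a kernel $h$, a field $g$ and a feature field $\Xi_n$ as follows.

| $\gamma$ | $h(y,z)$ | $g$ | $\Xi_n$ |
|---|---|---|---|
| $\mu$ | $\frac12(\nabla y+\nabla z)$ | $\nabla\mu$ | $(1,\nabla Y_n)$ |
| $d$ | $\frac12(y-z)(y\nabla z-z\nabla y)$ | $\sigma^3\nabla d$ | $(Y_n,Y_n^2,\nabla Y_n,Y_n\nabla Y_n)$ |

In both cases $h(Y_i,Y_j)=\langle\Xi_i,\Xi_j\rangle$ for a fixed symmetric bilinear map with values in $\mathbb R^D$. Let $\bar U$ be the average of $h(Y_i,Y_j)$ over $1\le i<j\le N$.

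**Definition 2.1.** For $\gamma=\mu$, the noise is **symmetric at** $s$ if $\nabla(\sigma\epsilon_1)(s)$ has the same law as its negative. For $\gamma=d$, it is symmetric at $s$ if
$$(\epsilon_1(s),\nabla\epsilon_1(s))=_d(\epsilon_1(s),-\nabla\epsilon_1(s)).$$

Gaussian noise is symmetric at every point in both senses, because a unit-variance Gaussian field is independent of its gradient at the same point. The second condition therefore also holds when $\epsilon_1$ is a $C^1$ function of finitely many independent standardized Gaussian fields. This includes skewed noise such as standardized $\chi^2$ and log-normal fields. It holds as well whenever the law of $\epsilon_1$ is invariant under reflection through $s$. If $\sigma$ is constant, the second condition implies the first.

**Lemma 2.2.**

(i) $\bar U=\nabla\hat\mu_N$ for the mean. For Cohen's $d$, $\bar U=\hat\sigma_N^3\nabla d_N$ wherever $\hat\sigma_N>0$.

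(ii) If $\mathbb E\|\Xi_1\|_\infty<\infty$, then $\mathbb Eh(Y_1,Y_2)=g$.

(iii) If the noise is symmetric at $s$, then every average of terms $h(Y_i,Y_j)(s)$, $i\neq j$, equals $wg(s)+\zeta$ for random $w\ge0$ and $\zeta=_d-\zeta$.

### 2.3 Assumptions on the Noise

Coverage needs only a pointwise condition.

**Assumption 1.** At each $s\in S$, at least one of the following holds.

a. The noise is symmetric at $s$.

b. $\mathbb Eh(Y_1,Y_2)(s)=g(s)$ and $\big(4\lambda^2\sqrt{b/m}\big)^r\,\mathbb E\|h(Y_1,Y_2)(s)-g(s)\|^r\le 4\alpha/(\lambda m)$.

To describe the size of the region we use the influence field $\xi_n=2\langle\Xi_n-\mathbb E\Xi_1,\mathbb E\Xi_1\rangle$ and its covariance $\Omega(s)=\operatorname{cov}(\xi_1(s))$. For the mean, $\xi_n=\nabla Y_n-\nabla\mu$. For Cohen's $d$ (see Section A.1),
$$\xi_n=\sigma^3\big[(1-d\epsilon_n)\nabla\epsilon_n+(\epsilon_n^2-1)\nabla d\big].\tag{1}$$

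**Assumption 2.** For some $L\ge2$ we have $\operatorname{diam}S\le e^L$, $\mathbb E\|\Xi_1\|_\kappa^r\le L$ and $\Omega\succeq I_D/L$ on $S$. If $\gamma=d$, then also $\sigma\ge1/L$.

This assumption involves no symmetry. The domain, the law of the data and $L$ may all depend on $N$.

## 3 Sign flipping without joint symmetry

Let $\phi(y)=1/(1+e^{-y})$. For $x\in\mathbb R^D$ put $f(x)=\log\int e^{u^Tx}\,du$, where $du$ is the uniform probability measure on the unit sphere. For $x=(x_1,\dots,x_p)\in(\mathbb R^D)^p$ put
$$\|x\|=\max_i\|x_i\|,\qquad F(x)=\log\sum_{i=1}^pe^{f(x_i)}.$$
Thus $F$ is a smooth substitute for the maximum norm. We write $\mathbb E_e$ for expectation over independent uniform signs $e_1,\dots,e_m$, with the data held fixed.

**Proposition 3.1.** Let $a_1,\dots,a_m$ be independent random elements of $(\mathbb R^D)^p$ with $\|a_k\|\le1/4$. Given $\beta\in(0,1)$, let $t=t(a_1,\dots,a_m)$ be the unique solution of $\mathbb E_e\phi\big(F(\sum_ke_ka_k)-t\big)=\beta$. Then
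$$\mathbb E\,\phi\Big(F\Big(\sum_ka_k\Big)-t-3\sum_k\|a_k\|^3\Big)\le\beta+\frac14\sum_k\|\mathbb Ea_k\|.$$

The constants do not depend on $p$ or $D$, and the cubic correction is observable. The last term vanishes if each of the $p$ components of each $a_k$ is symmetric, whatever their joint law.

## 4 Confidence Regions

### 4.1 Construction

Let $\hat\Omega$ be the empirical covariance, with divisor $n_0$, of the pilot vectors $\frac2{n_0}\sum_{j\le n_0}h(Y_i,Y_j)$, $i\le n_0$. Put $A=(\hat\Omega+\lambda^{-2}I_D)^{-1/2}$, so that $\|A\|\le\lambda$.

Form $m$ disjoint blocks of size $b$ from the other observations. Let $U_k$ be the average of $h$ over the pairs of distinct observations in block $k$. For a scalar or vector $x$, define the truncation $\psi(x)=x/\max(1,4\|x\|)$.

**Step 1: screening.** Let $u$ be one of the $2D$ signed coordinate vectors. Declare $u$ an **ascent direction** on the cell $Q$ if
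$$\min_{s\in Q}\ \prod_{k=1}^m\Big(1+\psi\big(u^TU_k(s)/\sqrt m\big)\Big)\ge\frac{8D\lambda K}{\alpha}.\tag{2}$$
Let $\mathcal C$ be the set of cells with no declared direction. If $\mathcal C$ is empty, set $R_N=\emptyset$ and skip Step 2.

Call a nonempty compact set $B\subset S$ **certified** if each $s\in\partial B$ lies in a cell with a declared direction $u$ such that $s+vu\in B$ for all small $v>0$.

**Step 2: calibration.** Put $a_k=\psi(\lambda\sqrt{b/m}\,AU_k)$, $\beta=\alpha(\lambda-1)/(\lambda+1)$ and
$$F_e=\log\sum_{Q\in\mathcal C}\max_{s\in Q}\exp f\Big(\sum_ke_ka_k(s)\Big).$$
Let $t$ solve $\mathbb E_e\phi(F_e-t)=\beta$, and set $\hat t=t+\log\lambda+3\sum_k\|a_k\|_\infty^3$. The region $R_N$ is the union of all cells $Q$ for which
$$\min_{s\in Q}f\Big(\sum_ka_k(s)\Big)\le\hat t.$$

### 4.2 Finite Sample Coverage

**Theorem 4.1.** Let $\gamma$ be $\mu$ or $d$, and let Assumption 1 hold. For every $N$ and every choice of tuning parameters in Section 2.1, the following statements hold together with probability at least $1-\alpha$.

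(i) $\Theta\subset R_N$.

(ii) For every certified set $B$, the set $B\cap R_N$ contains a local maximum of $\gamma$.

*Proof.* Suppose that Assumption 1b holds at $s$, and that $x$ is centred with $\|x\|\le\lambda^2\sqrt{b/m}\,\|U_k(s)-g(s)\|$. By Jensen's inequality applied to the average $U_k$,
$$\|\mathbb E\psi(x)\|\le\mathbb E\big[\|x\|1\{\|x\|>1/4\}\big]\le4^{r-1}\mathbb E\|x\|^r\le\frac{\alpha}{\lambda m}.\tag{3}$$

Call a pair $(Q,u)$ false if $u^Tg(s)\le0$ for some $s\in Q$. Fix such an $s$ and put $x=u^TU_k(s)/\sqrt m$. On $\mathbb R$ the map $\psi$ is odd and nondecreasing. Under Assumption 1a, Lemma 2.2(iii) therefore gives $\mathbb E\psi(x)\le0$. Under Assumption 1b, (3) gives $\mathbb E\psi(x)\le\mathbb E\psi(x-\mathbb Ex)\le\alpha/(\lambda m)$.

The product in (2), evaluated at $s$, is thus positive with mean at most $e^{\alpha/\lambda}<2$. By Markov's inequality and a union bound over at most $2DK$ pairs,
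$$\mathbb P(\text{some false pair is declared})\le\alpha/(2\lambda).\tag{4}$$

If $\Theta\ne\emptyset$, choose a deterministic point $\theta_Q\in Q\cap\Theta$ in each cell that meets $\Theta$. Condition on the pilot sample. The vectors $a_k^*=(a_k(\theta_Q))_Q$ are then independent. Since $g(\theta_Q)=0$, symmetry or (3) gives $\|\mathbb Ea_k^*\|\le\alpha/(\lambda m)$. Let $t^*$ be their critical value in Proposition 3.1. As $\phi(\log\lambda)=\lambda/(\lambda+1)$, Markov's inequality shows that
$$F\Big(\sum_ka_k^*\Big)\le t^*+\log\lambda+3\sum_k\|a_k^*\|^3\tag{5}$$
fails with probability at most
$$\frac{\lambda+1}{\lambda}\Big(\beta+\frac\alpha{4\lambda}\Big)\le\alpha-\frac\alpha{2\lambda}.$$

With probability at least $1-\alpha$, then, no false pair is declared and (5) holds. On this event every cell meeting $\Theta$ belongs to $\mathcal C$. Hence $F(\sum_ke_ka_k^*)\le F_e$ for all $e$, and so $t^*\le t$. For each such cell, $f(\sum_ka_k(\theta_Q))\le F(\sum_ka_k^*)\le\hat t$. This proves (i).

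On the same event, $\gamma$ strictly increases along every declared direction. Its maximum over a certified set $B$ cannot be attained on $\partial B$. It is attained at an interior local maximum, which lies in $R_N$ by (i). ∎

Part (ii) is simultaneous in $B$, so $B$ may be chosen after inspecting the data. It gives a finite sample counterpart to the existence part of Proposition 3.2 of DNS.

### 4.3 Size of the Region

In this section we take $N\ge4$ and
$$n_0=\lfloor\sqrt N\rfloor,\qquad\lambda=b=\lceil N^{(r-2)/20}\rceil.\tag{6}$$
The cells are the nonempty intersections of $S$ with the closed cubes of a grid of side $N^{-1/\kappa}$.

Let $G_N=N^{-1/2}\sum_{n\le N}\xi_n$, and let $G$ be a continuous centred Gaussian field with the covariance function of $\xi_1$. Define
$$\mathcal T=\sqrt N\,\|\Omega^{-1/2}\bar U\|,\qquad M(E)=\max_{s\in E}\|\Omega(s)^{-1/2}G(s)\|,$$
$$\Theta^+=\{s\in S:\|g(s)\|\le\lambda\sqrt{D/m}\}.$$
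Let $q$ and $q^+$ be the $1-\alpha$ quantiles of $M(\Theta)$ and $M(\Theta^+)$. Thus $q$ is the asymptotic threshold one would use for $\mathcal T$ if $\Theta$ and the covariance were known.

**Theorem 4.2.** Let Assumption 2 hold and let $\Theta\ne\emptyset$. There are constants $C,c>0$, depending only on $D,r,\kappa,\alpha$ (and on $\nu$ in part (ii)), such that the following hold whenever
$$\eta:=(L\log N)^CN^{-c}\le1.$$

(i) Assumption 1 holds, and with probability at least $1-\eta$,
$$\{\mathcal T\le q-\eta\}\subset R_N\subset\{\mathcal T\le q^++\eta\}.$$

(ii) If $\|g(s)\|\ge L^{-1}\min\{1,\operatorname{dist}(s,\Theta)\}^\nu$ on $S$ for some $\nu>0$, then $q^+\le q+\eta$ and
$$1-\alpha\le\mathbb P(\Theta\subset R_N)\le1-\alpha+\eta.$$

(iii) If $S$ and the law of $Y_1$ do not depend on $N$, then $q^+\to q$ and $\mathbb P(\Theta\subset R_N)\to1-\alpha$, with no further condition on the signal.

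### 4.4 Non-degenerate Peaks

We now relate $R_N$ to the estimated peak locations.

**Assumption 3.** For $j=1,\dots,J$, the closed ball $B_j$ of radius $\rho=(2L^2)^{-1/\kappa}$ about $\theta_j$ lies in $S$. There is a symmetric, positive or negative definite matrix $H_j$ with $\|H_j\|,\|H_j^{-1}\|\le L$ such that
$$\|g(s)-H_j(s-\theta_j)\|\le L\|s-\theta_j\|^{1+\kappa}\qquad(s\in B_j).$$

Here $H_j$ is $\nabla^2\mu(\theta_j)$ or $\sigma(\theta_j)^3\nabla^2d(\theta_j)$. The procedure does not use $J$ or the balls. Let $\hat\theta_j$ be a measurable maximiser of $\hat\gamma_N$ on $B_j$, or a minimiser if $\theta_j$ is a minimum. It is chosen arbitrarily if $\hat\gamma_N$ is undefined somewhere on $B_j$. Put
$$W_j(s)=\sqrt N\,\|\Omega(\theta_j)^{-1/2}H_j(s-\hat\theta_j)\|.$$

**Theorem 4.3.** Let Assumptions 2 and 3 hold, with the tuning of Section 4.3. For suitable $C,c$ depending only on $D,r,\kappa,\alpha$, and whenever $\eta\le1$, the following hold for all $j$ simultaneously with probability at least $1-\eta$.

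(i) $\|\sqrt N(\hat\theta_j-\theta_j)+H_j^{-1}G_N(\theta_j)\|\le\eta$.

(ii) $\{W_j\le q-\eta\}\subset R_N\cap B_j\subset\{W_j\le q^++\eta\}$.

(iii) If $\theta_j$ is a maximum, then $B_j$ is certified.

Moreover,
$$\sup_x\Big|\mathbb P\Big(\max_jW_j(\theta_j)\le x\Big)-\mathbb P\big(M(\{\theta_1,\dots,\theta_J\})\le x\big)\Big|\le\eta.$$

If the model and $J$ are fixed, it suffices that $g$ has a symmetric definite derivative $H_j$ at each zero $\theta_j$ in the interior of $S$. The conclusions then hold on sufficiently small balls, with $\eta$ replaced by a sequence tending to zero.

For a fixed model, part (i) gives the joint CLTs of DNS. By (1), the limiting covariance at a peak of $d$ is
$$(\nabla^2d)^{-1}\operatorname{cov}\big((1-d\epsilon_1)\nabla\epsilon_1\big)(\nabla^2d)^{-1}.$$
For Gaussian noise the middle factor reduces to their $(1+d^2)\operatorname{cov}(\nabla\epsilon_1)$.

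**Remark 1.** Suppose that $\Theta=\{\theta_1,\dots,\theta_J\}$. The union bound gives $q^2\le\chi^2_{D,1-\alpha/J}$, the Bonferroni value used by DNS. For $J\ge2$ the inequality is strict, since two jointly Gaussian vectors with standard marginals are both large with positive probability. Finite sample validity therefore costs nothing to first order.

**Remark 2.** The bounds involve $J$ only through $L$. Take a smooth periodic signal with non-degenerate critical points on a cube of side $T$. Add smooth stationary Gaussian noise with non-singular gradient covariance. Then $L$ can be taken to be a power of $\log T$, while $J$ is of order $T^D$. Hence $\eta\to0$ with $J$ as large as $\exp(N^{c'})$, for some $c'>0$.

### 4.5 Gaussian Fields

In a fixed model, Theorem 4.2 and Lemmas B.1 and B.2 give $\sup_{R_N}\|\nabla\gamma\|=O_{\mathbb P}(N^{-1/2})$. The next result shows that this order cannot be improved. Let $\Phi$ be the standard normal distribution function.

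**Proposition 4.4.** Suppose that a region $R$ contains $\Theta$ with probability at least $1-\alpha$ in every Gaussian model. Fix such a model and $s\in S$. Let $\Lambda$ be the covariance of $\nabla Y_1(s)$ if $\gamma=\mu$, and of $\nabla\epsilon_1(s)$ if $\gamma=d$. If $\Lambda$ is invertible, then
$$\mathbb P(s\in R)\ge\Phi\big(\Phi^{-1}(1-\alpha)-\sqrt N\,\|\Lambda^{-1/2}\nabla\gamma(s)\|\big).$$

If $\|\nabla\gamma(s)\|\asymp\|s-\theta\|^\nu$ near a peak, the radius of $R_N$ there is thus of the optimal order $N^{-1/(2\nu)}$, although the procedure does not use $\nu$.

When only one peak is of interest, Gaussianity also yields an exact pivot for Cohen's $d$. It is the intercept test that Gibbons et al. (1989) used for the Sharpe ratio of a portfolio.

**Proposition 4.5.** Let $Y_1$ be Gaussian and $N\ge D+2$. Suppose that $\nabla d(\theta)=0$ and that $\operatorname{cov}(\nabla\epsilon_1(\theta))$ is invertible. Let $\hat V$ be the matrix of residual sums of squares and products from regressing $\nabla Y_n(\theta)$ on $(1,Y_n(\theta))$. Then, at $\theta$,
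$$\frac{N-D-1}{D}\cdot\frac{\hat\sigma_N^2\,\nabla d_N^T\hat V^{-1}\nabla d_N}{1/N+d_N^2/(N-1)}\sim F_{D,N-D-1}.$$

## 5 Discussion

We have obtained simultaneous finite sample coverage for peaks without stationarity, non-degeneracy or knowledge of their number, and with no first-order loss in size.

Some restriction like Assumption 1 is unavoidable, for the reason given by Bahadur and Savage (1956). Adding a steep linear function with very small probability can make any chosen point critical for the mean while hardly changing the law of the sample.

Assumption 2 asks for less smoothness than DNS, since the noise need not be twice differentiable. It asks for more integrability: slightly more than two moments for the mean, and slightly more than four for Cohen's $d$. Fourth-order moments already appear in the covariance of (1). Under pointwise symmetry, Theorem 4.1 needs none of these moments.

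We have not optimised the exponents or run simulations. We expect $R_N$ to be conservative at moderate sample sizes, where Proposition 4.5 is the more practical tool for a single Gaussian peak. The theory also treats the average over signs as computed exactly. Finally, we do not address peak heights or coverage conditional on selection, both of which are studied by Green and Taylor (2025).

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.2

Under the hypothesis of (ii), dominated convergence lets us exchange gradient and expectation in the interior of $S$. The resulting identities extend to $S$ by continuity. All three claims are now immediate for the mean, with $w=1$ in (iii).

For Cohen's $d$, expand
$$2h(y,z)=y^2\nabla z+z^2\nabla y-z\,y\nabla y-y\,z\nabla z.$$
Since $h(y,y)=0$, we get, with bars denoting sample means,
$$\bar U=\tfrac N{N-1}\big(\overline{Y^2}\,\nabla\hat\mu_N-\hat\mu_N\overline{Y\nabla Y}\big)=\hat\sigma_N^2\nabla\hat\mu_N-\tfrac12\hat\mu_N\nabla\hat\sigma_N^2=\hat\sigma_N^3\nabla d_N.$$
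Similarly,
$$\mathbb Eh(Y_1,Y_2)=(\mu^2+\sigma^2)\nabla\mu-\mu(\mu\nabla\mu+\sigma\nabla\sigma)=\sigma^3\nabla d.$$

Substituting $Y_i=\sigma(d+\epsilon_i)$ gives
$$h(Y_i,Y_j)=\tfrac12(\epsilon_i-\epsilon_j)^2g+\tfrac12\sigma^3(\epsilon_i-\epsilon_j)\big[(d+\epsilon_i)\nabla\epsilon_j-(d+\epsilon_j)\nabla\epsilon_i\big].$$
Negating all the $\nabla\epsilon_n(s)$ preserves the joint law at $s$ and negates the last term for every pair. This proves (iii). Integrating out $Y_j$ in this display, using $\mathbb E\nabla\epsilon_j=\mathbb E[\epsilon_j\nabla\epsilon_j]=0$, gives (1). ∎

### A.2 Proof of Proposition 3.1

**One increment.** Fix $x,a\in(\mathbb R^D)^p$ with $\delta=\|a\|\le1/4$. Draw $(i,u)$ with density proportional to $e^{u^Tx_i}$. Let $X$ be the inner product of $u$ with the $i$th component of $a$. Then $|X|\le\delta$, and $z\mapsto F(x+za)-F(x)$ is the cumulant generating function of $X$. Its third derivative is a third central moment under a tilted law, so it is at most $2\delta^3$ in absolute value.

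Write $F(x\pm a)=F(x)+v\pm w$. Convexity, the bound on $X$ and Taylor's theorem give
$$v\ge0,\qquad|w|,\ |v+w|,\ |\nabla F(x)\cdot a|\le\delta,\qquad|w-\nabla F(x)\cdot a|\le\delta^3/3,\tag{7}$$
$$v+\log\cosh w=\log\mathbb E\cosh X\le\delta^2/2.\tag{8}$$

**Stability of the critical value.** The probability $\frac12[\phi(y+w)+\phi(y-w)]$ has odds
$$e^y\,\frac{\cosh w+e^y}{1+e^y\cosh w},$$
which lie between $e^y/\cosh w$ and $e^y\cosh w$. By (8), for every $y$,
$$\phi(y-\delta^2/2)\le\tfrac12[\phi(y+v+w)+\phi(y+v-w)]\le\phi(y+\delta^2/2).$$
Let $t_k$ be the critical value obtained when $a_k$ is replaced by zero. Apply the last display with $x=\sum_{j\ne k}e_ja_j$, $a=a_k$ and $y=F(x)-t$, and average over the signs. Since $\phi$ is strictly increasing,
$$|t-t_k|\le\|a_k\|^2/2.\tag{9}$$

**Replacement.** For $0\le k\le m$ define
$$P_k=\phi\Big(F\Big(\sum_{j\le k}e_ja_j+\sum_{j>k}a_j\Big)-t-3\sum_{j>k}\|a_j\|^3\Big).$$
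We have $\mathbb EP_m=\beta$, and must bound $\mathbb EP_0$. Fix $k\ge1$ and set
$$x=\sum_{j<k}e_ja_j+\sum_{j>k}a_j,\qquad y=F(x)-t_k-3\sum_{j>k}\|a_j\|^3.$$
The pair $(x,y)$ is independent of $a_k$. Take $\delta,v,w$ as above with $a=a_k$, and put $y'=y+v+t_k-t$. By (8) and (9), $|y'-y|\le\delta^2$. Then $P_{k-1}-\mathbb E_{e_k}P_k=\Delta_1-\Delta_2$, where
$$\Delta_1=\tfrac12[\phi(y'+w)-\phi(y'-w)],\qquad\Delta_2=\phi(y'+w)-\phi(y'+w-3\delta^3).$$

Since $\phi'(y)=1/(2\cosh y+2)$,
$$\Delta_1=\frac{\sinh w}{2(\cosh y'+\cosh w)}=w\phi'(y)\cdot\frac{\sinh w}{w}\cdot\frac{\cosh y'+1}{\cosh y'+\cosh w}\cdot\frac{\phi'(y')}{\phi'(y)}.$$
The last three factors lie in $[1,\cosh w]$, $[1/\cosh w,1]$ and $[e^{-\delta^2},e^{\delta^2}]$ respectively. The third bound uses $|(\log\phi')'|\le1$. Their product differs from one by at most $e^{3\delta^2/2}-1\le5\delta^2/3$. With (7), this gives
$$\Delta_1\le\phi'(y)\big(\nabla F(x)\cdot a_k+2\delta^3\big).$$

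Next, $\Delta_2$ is the integral of $\phi'$ over an interval of length $3\delta^3$. Every point of that interval is within $\delta+\delta^2/2+3\delta^3<1/3$ of $y$. Hence
$$\Delta_2\ge3e^{-1/3}\delta^3\phi'(y)\ge2\delta^3\phi'(y).$$

By independence and $0\le\phi'\le1/4$,
$$\mathbb EP_{k-1}-\mathbb EP_k\le\mathbb E\big[\phi'(y)\nabla F(x)\cdot\mathbb Ea_k\big]\le\tfrac14\|\mathbb Ea_k\|.$$
Summing over $k$ completes the proof. ∎

## B Proofs for Section 4

### B.1 Conventions and standard inequalities

In Sections B.1–B.4, Assumption 2 and the tuning of Section 4.3 are in force. Put $\ell=L\log N$, so that $\ell\ge2$ and $\log K\le C\ell$. The constants $C,c$ may change from line to line. We use three terms.

- An event is **likely** if it fails with probability at most $\ell^CN^{-c}$.
- A variable $X$ is **negligible** if $|X|\le\ell^CN^{-c}$ is likely.
- It is **moderate** if $\mathbb P(|X|>x)\le\ell^Cx^{-c}$ for all $x\ge1$.

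For fields these terms refer to the supremum norm. A negligible variable times a moderate one is negligible. If an event involving the signs is likely, its conditional failure probability given the data is negligible, by Markov's inequality. We may assume that any given quantity $\ell^{C'}N^{-c'}$ is at most one, by adjusting the constants in the hypothesis $\eta\le1$.

**Maximal inequality.** For vectors $z_i\in\mathbb R^p$ with the maximum norm,
$$\mathbb E\Big\|\sum_iz_i\Big\|^v\le C\log(2p)\sum_i\mathbb E\|z_i\|^v.\tag{10}$$
For martingale differences and $v=2$, this follows by taking $p'=2+\log p$ in $\mathbb E\|\sum z_i\|_{p'}^2\le(p'-1)\sum\mathbb E\|z_i\|_{p'}^2$ (Pinelis, 1994). For independent centred vectors and $1\le v\le2$, symmetrise and apply the case $v=2$ conditionally.

**Smoothing.** We have $\|x\|-C\log(2+\|x\|)\le f(x)\le\|x\|$. For the lower bound, restrict the integral to $u$ within $(1+\|x\|)^{-1}$ of $x/\|x\|$. Consequently, for $\tau\ge1$ and $z\in(\mathbb R^D)^p$,
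$$\big|F(\tau z)/\tau-\|z\|\big|\le\tau^{-1}\log p+C\tau^{-1/2}(1+\|z\|).\tag{11}$$

**Gaussian suprema.** The map $\Omega\mapsto\Omega^{-1/2}$ is $L^C$-Lipschitz on $\{\Omega\succeq I_D/(2L)\}$. So $\tilde G=\Omega^{-1/2}G$ satisfies $\mathbb E\|\tilde G(s)-\tilde G(s')\|^2\le L^C\|s-s'\|^{2\kappa}$. Dudley's entropy bound (Ledoux and Talagrand, 1991, Chapter 11) gives a continuous version with
$$\mathbb EM(S)\le\ell^C,\qquad\mathbb E\sup_{\|s-s'\|\le\delta}\|\tilde G(s)-\tilde G(s')\|\le\ell^C\delta^{\kappa/2}\quad(\delta\le1).\tag{12}$$
In particular $q^+\le\ell^C$.

For nonempty compact $E$, the variable $M(E)$ is the supremum of the absolute value of a centred unit-variance Gaussian process. By Corollary 2.1 of Chernozhukov et al. (2014),
$$\sup_x\mathbb P(|M(E)-x|\le\delta)\le4\delta\,(\mathbb EM(E)+1).\tag{13}$$
Gaussian isoperimetry (Ledoux and Talagrand, 1991, Chapter 1) gives $\mathbb P(M(E)\le x+v)\ge\Phi(\Phi^{-1}(\mathbb P(M(E)\le x))+v)$ for $v\ge0$. Hence the quantile function $q_E$ of $M(E)$ satisfies
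$$|q_E(p)-q_E(p')|\le|\Phi^{-1}(p)-\Phi^{-1}(p')|.\tag{14}$$

### B.2 Approximation of the score fields

Let $\zeta_k$ be $b^{-1/2}$ times the sum of the $\xi_n$ in block $k$. Put
$$Z^e=m^{-1/2}\sum_ke_k\zeta_k,\qquad G^e=\sqrt{b/m}\sum_ke_k(U_k-g).$$
The superscript $\mathbf 1$ means that all signs are positive. Note that $m\ge N/(4b)$ and $N-mb\le n_0+b$.

**Lemma B.1.**

(i) $G_N$ and $Z^e$ are moderate.

(ii) $\sqrt N(\bar U-g)-G_N$, $G^{\mathbf 1}-G_N$ and $G^e-Z^e$ are negligible.

(iii) $A-\Omega^{-1/2}$ is negligible. If $\gamma=d$, so is $\hat\sigma_N^2-\sigma^2$.

(iv) If $\delta$ is deterministic and negligible, then $\sup_{\|s-s'\|\le\delta}\|G_N(s)-G_N(s')\|$ is negligible.

*Proof.* Bilinearity gives
$$h(Y_i,Y_j)=g+\tfrac12(\xi_i+\xi_j)+\omega_{ij},\qquad\omega_{ij}=\langle\Xi_i-\mathbb E\Xi_1,\Xi_j-\mathbb E\Xi_1\rangle.$$
By independence and the product inequality for Hölder norms, $\|g\|_\kappa$, $\mathbb E\|\xi_1\|_\kappa^r$ and $\mathbb E\|\omega_{12}\|_\kappa^r$ are at most $L^C$.

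The fields in (i) and (ii), and the sample means of $\Xi_n$ and $\Xi_n\Xi_n^T$, have expected Hölder norm at most $\ell^C\sqrt N$. Their largest oscillation over a cell therefore has expectation at most $\ell^CN^{-1/2}$. So we may restrict them to one point per cell and use (10).

This proves (i) at once. For (iv), apply (10) to the vectors $\xi_n(s)-\xi_n(s')$, indexed by the pairs of chosen points at distance at most $\delta+2\sqrt DN^{-1/\kappa}$.

For (ii), the sums $\sum_{i:\,i<j}\omega_{ij}$ are martingale differences in $j$. Given $Y_j$, their terms are independent and centred. Two applications of (10) show that the average of $\omega_{ij}$ over the pairs from $n$ observations has mean squared maximum at most $\ell^C/n^2$. The contribution of these terms to $\sqrt N(\bar U-g)$ thus has mean squared maximum at most $\ell^C/N$. A third application, across blocks, gives the bound $\ell^C/b$ for $G^e-Z^e$, for each fixed $e$. Finally, $Z^{\mathbf 1}$ differs from $G_N$ by the factor $\sqrt{N/(mb)}$ and by at most $n_0+b$ omitted terms. Both effects are negligible by (10).

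For (iii), $\hat\Omega$ is a fixed polynomial in the pilot means of $\Xi_n$ and $\Xi_n\Xi_n^T$. The matrix $\Omega$ is the same polynomial in their expectations. By (10) with $v=r/2$, these means have expected maximal error at most $\ell^Cn_0^{2/r-1}$. So $\hat\Omega+\lambda^{-2}I_D-\Omega$ is negligible, and the Lipschitz property of the inverse square root gives the claim for $A$. The same argument with the full sample applies to $\hat\sigma_N^2$. ∎

**Lemma B.2.** Let $E\subset S$ be deterministic, compact and nonempty. The law of $\max_E\|\Omega^{-1/2}G_N\|$ is at negligible Lévy distance from that of $M(E)$. The same is true of the conditional law of $\max_E\|\Omega^{-1/2}Z^e\|$ given the data.

*Proof.* Keep one point of $E$ in each cell meeting $E$. By the preceding proof and (12), this changes all the maxima negligibly. The standardized field is then a sum $\sum_kz_k$ of independent centred vectors, conditionally on the data in the second case.

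Put $\Gamma=\sum_k\mathbb E\|z_k\|^r$. Let $\Delta$ be the largest entrywise difference between the covariances of $\sum_kz_k$ and $\tilde G$. In the first case, $\Delta=0$ and $\Gamma\le\ell^CN^{1-r/2}$. In the second, use $\mathbb E\|\zeta_k\|_\infty^r\le L^Cb^{r/2}$ and (10) with $v=r/2$ to get
$$\mathbb E\Gamma\le\ell^Cb^{r/2}m^{1-r/2},\qquad\mathbb E\Delta\le\ell^Cb\,m^{2/r-1}.$$
By (6), $\Gamma+\Delta$ is negligible in both cases.

For $\tau\ge1$ let $\chi_x(z)=\phi(\tau x-F(\tau z))$. The partial derivatives of $F$ are joint cumulants of a random vector whose absolute coordinates sum to at most $\sqrt D$. So for $j\le3$, the absolute values of the partial derivatives of $\chi_x$ of order $j$ sum to at most $C\tau^j$. Its second-order Taylor remainder at an increment $z$ is therefore at most
$$C\tau^3\min(\|z\|^2,\|z\|^3)\le C\tau^3\|z\|^r.$$

Replace the $z_k$ one at a time by independent centred Gaussian vectors $z_k'$ with the same covariances. These satisfy $\mathbb E\|z_k'\|^r\le\ell^C\mathbb E\|z_k\|^r$. The linear and quadratic terms cancel in expectation, so the total error is at most $\ell^C\tau^3\Gamma$. Gaussian interpolation between $\sum z_k'$ and $\tilde G$, with integration by parts, adds at most $C\tau^2\Delta$. Thus
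$$\sup_x\Big|\mathbb E\chi_x\Big(\sum_kz_k\Big)-\mathbb E\chi_x(\tilde G)\Big|\le\ell^C\tau^3(\Gamma+\Delta).$$
This is negligible when $\tau$ is a sufficiently small positive power of $N$.

For a random vector $z$, the map $x\mapsto\mathbb E\chi_x(z)$ is the distribution function of $(F(\tau z)+V)/\tau$, where $V$ is an independent variable with distribution function $\phi$. By (11), this quantity differs negligibly from $\|z\|$ when $\|z\|$ is moderate. That is the case for both vectors here, which proves the lemma. ∎

### B.3 Proof of Theorem 4.2

**Truncation.** By (6),
$$\lambda^{2r+1}b^{r/2}m^{1-r/2}\le Cb^{3r}N^{1-r/2}\le CN^{-(r-2)/20}.$$
Together with Lemma 2.2(ii), this gives Assumption 1b at every point. It also shows that $\sum_k(\lambda^2\sqrt{b/m}\,\|U_k\|_\infty)^r$ has negligible expectation. So it is likely that $\psi$ alters none of its arguments in Steps 1 and 2. Since $r\le3$, the sum $\sum_k\|a_k\|_\infty^3$ is negligible as well. When no truncation occurs,
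$$\frac1\lambda\sum_ke_ka_k=A\Big(G^e+\sqrt{b/m}\,g\sum_ke_k\Big).\tag{15}$$

**Screening.** For $|x|\le1/4$ we have $\log(1+x)\ge x-x^2$. Without truncation, the logarithm of the product in (2) is therefore at least
$$\sqrt m\,u^Tg(s)-b^{-1/2}\|G^{\mathbf 1}\|_\infty-m^{-1}\sum_k\|U_k\|_\infty^2.$$
The last two terms are moderate. The oscillation of $\sqrt m\,g$ over a cell and the logarithm of the threshold in (2) are at most $\ell^C$. Since $\lambda$ is at least a positive power of $N$, it is likely that
$$u\text{ is declared on }Q\text{ whenever }u^Tg(s)\ge\lambda/\sqrt m\text{ for some }s\in Q.\tag{16}$$
Combining this with (4), it is likely that
$$\Theta\subset\bigcup_{Q\in\mathcal C}Q\subset\Theta^+.\tag{17}$$

**The threshold.** On $\Theta^+$ the field $\sqrt b\,g$ is negligible, and $m^{-1/2}\sum_ke_k$ is moderate. By Lemma B.1, the field (15) differs negligibly from $\Omega^{-1/2}Z^e$ on $\Theta^+$.

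Let $V$ be as in the proof of Lemma B.2. By (11) and (17), the variable $(F_e+V)/\lambda$ lies, up to a negligible error, between the maxima of $\|\Omega^{-1/2}Z^e\|$ over $\Theta$ and over $\Theta^+$. By the definition of $t$, its conditional $1-\beta$ quantile is $t/\lambda$. Lemma B.2 now provides a deterministic negligible $\varepsilon$ for which it is likely that
$$q_\Theta(1-\beta-\varepsilon)-\varepsilon\le t/\lambda\le q_{\Theta^+}(1-\beta+\varepsilon)+\varepsilon.$$
Both $\alpha-\beta$ and $(\hat t-t)/\lambda$ are negligible. By (14), after enlarging $\varepsilon$, it is likely that
$$q-\varepsilon\le\hat t/\lambda\le q^++\varepsilon.\tag{18}$$

**The statistic.** By Lemma B.1, the fields $G^{\mathbf 1}+\sqrt{mb}\,g-\sqrt{mb}\,\bar U$ and $A\Omega^{1/2}-I_D$ are negligible. So are $1-mb/N$ and the largest oscillation of $\mathcal T$ over a cell. Apply (15) with $e=\mathbf 1$ and (11) with $p=1$. It is then likely that, for all cells $Q$ and all $s\in Q$,
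$$\Big|\frac1\lambda\min_Qf\Big(\sum_ka_k\Big)-\mathcal T(s)\Big|\le\varepsilon\,(1+\mathcal T(s)).$$
Since $q^+\le\ell^C$, this and (18) prove (i).

**Coverage.** The lower bound in (ii) is Theorem 4.1. On $\Theta$, the field $\mathcal T$ differs negligibly from $\|\Omega^{-1/2}G_N\|$. Part (i), Lemma B.2 and (13) therefore give
$$\mathbb P(\Theta\subset R_N)\le1-\alpha+4(q^+-q)(\mathbb EM(\Theta)+1)+\ell^CN^{-c}.\tag{19}$$

Under the condition in (ii), every point of $\Theta^+$ is within the negligible distance $(L\lambda\sqrt{D/m})^{1/\nu}$ of $\Theta$. By (12), $M(\Theta^+)-M(\Theta)$ is negligible. By (14), so is $q^+-q$. Now (19) proves (ii).

In a fixed model, $\lambda/\sqrt m\to0$. Compactness of $S$ and continuity of $g$ and $\tilde G$ then give $M(\Theta^+)\to M(\Theta)$ almost surely. So $q^+\to q$ by (14), and (19) proves (iii). ∎

### B.4 Proof of Theorem 4.3

We treat maxima, since minima differ only by signs. Assumption 3 and the choice of $\rho$ give, on $B_j$,
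$$(\theta_j-s)^Tg(s)\ge\frac{\|s-\theta_j\|^2}{2L},\qquad\text{and hence}\qquad\|s-\theta_j\|\le2L\|g(s)\|.\tag{20}$$

By Lemma B.1, $\sqrt N(\bar U-g)$ is moderate. So it is likely that $(\theta_j-s)^T\bar U(s)>0$ on every $\partial B_j$. If $\gamma=d$, it is also likely that $\hat\sigma_N>0$ on $S$. By Lemma 2.2(i), each $\hat\theta_j$ is then interior to $B_j$, and $\bar U(\hat\theta_j)=0$.

By (20), every $s\in B_j$ with $\mathcal T(s)\le q^++1$ satisfies $\|s-\theta_j\|\le XN^{-1/2}$, for a single moderate variable $X$. This applies to $\hat\theta_j$. After enlarging $X$, it also applies to every $s$ with $W_j(s)\le q^++1$. So it is likely that all these points lie within $\delta=N^{-1/2+\kappa/8}\le\rho$ of $\theta_j$.

We have $L\sqrt N\delta^{1+\kappa}\le LN^{-\kappa/4}$. Assumption 3 and Lemma B.1(ii),(iv) therefore give
$$\sqrt N\,\bar U(s)=\sqrt NH_j(s-\theta_j)+G_N(\theta_j)+\text{a negligible error},\tag{21}$$
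uniformly in $j$ and in $\|s-\theta_j\|\le\delta$.

Taking $s=\hat\theta_j$ proves (i). The bound on distribution functions follows from (i), Lemma B.2 and (13).

Now subtract (21) at $\hat\theta_j$ from (21) at $s$, and use the Hölder continuity of $\Omega^{-1/2}$. On the same balls this gives $|\mathcal T-W_j|\le\varepsilon(1+W_j)$, with one negligible $\varepsilon$ for all $j$. Part (ii) follows from Theorem 4.2(i).

For (iii), let $s\in\partial B_j$. By (20), some coordinate $i$ satisfies $(\theta_j-s)_i\,g_i(s)\ge\rho^2/(2LD)$. Let $u$ be the $i$th coordinate vector, with the sign of $(\theta_j-s)_i$. Then $s+vu\in B_j$ for small $v>0$, and
$$u^Tg(s)\ge\rho/(2LD)\ge\lambda/\sqrt m.$$
So $B_j$ is certified on the event (16).

For the final assertion, differentiability alone gives (20) on small fixed balls, with $L$ large enough. The relevant points are again within $\delta$ of $\theta_j$ with probability tending to one. There, Lemma B.1 gives $\sqrt N(\bar U-g)=G_N(\theta_j)+o_{\mathbb P}(1)=O_{\mathbb P}(1)$. Since $q^+$ is bounded, (20) places these points within $O_{\mathbb P}(N^{-1/2})$ of $\theta_j$. Differentiability then gives (21) at these points with error $o_{\mathbb P}(1)$, and the rest of the argument is unchanged. ∎

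### B.5 Proof of Proposition 4.4

Let $X$ be the centred gradient whose covariance is $\Lambda$, and put $v=-\Lambda^{-1}\nabla\gamma(s)$. Tilt the law of $Y_1$ by the density $\exp(v^TX-v^T\Lambda v/2)$. The new field is Gaussian with the same covariance, and its mean is $\mu+\operatorname{cov}(Y_1(\cdot),v^TX)$. The new signal has gradient $\nabla\gamma(s)+\Lambda v=0$ at $s$. So the event $\{s\in R\}$ has probability at least $1-\alpha$ under the new law.

For $N$ observations, the log likelihood ratio is $\Delta Z-\Delta^2/2$ with $\Delta=\sqrt N\|\Lambda^{-1/2}\nabla\gamma(s)\|$. Here $Z\sim\mathcal N(0,1)$ under the original law and $Z\sim\mathcal N(\Delta,1)$ under the new one. By the Neyman–Pearson lemma, the original probability of the event is at least $\Phi(\Phi^{-1}(1-\alpha)-\Delta)$. ∎

### B.6 Proof of Proposition 4.5

At $\theta$ we have $\nabla Y_n=Y_n\nabla\log\sigma+\sigma\nabla\epsilon_n$, and $\nabla\epsilon_n$ is independent of $Y_n$. Given the values $Y_n(\theta)$, this is a Gaussian linear model with zero intercept and error covariance $\Sigma=\sigma^2\operatorname{cov}(\nabla\epsilon_1)$.

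By the first computation in Section A.1, the estimated intercept is $\hat\sigma_N\nabla d_N$. Conditionally, it is centred Gaussian with covariance $(1/N+d_N^2/(N-1))\Sigma$. It is conditionally independent of $\hat V$, which is Wishart with $N-2$ degrees of freedom and scale $\Sigma$. The result is the $F$ distribution of Hotelling's statistic. ∎
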